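\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Gradient-free optimization of derivatives\\ when only the objective is smooth}
\author{Claude}
\date{Autonomous unpublished manuscript}

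\begin{document}
\maketitle

\begin{abstract}
A learner makes $N$ noisy queries of a function $g$ on $\R^d$ in order to
minimize $f=Pg$, where $P$ is a homogeneous differential operator of order $k$
and $f$ is strongly convex and $\beta$-H\"older, $\beta\ge2$. We ask whether $g$
has to be smooth as well. If $g$ is $(\beta+k)$-H\"older, the minimax error is of
order $(d^2/N)^{(\beta-1)/(\beta+k)}$ for every $P$ of unit nuclear norm. We show
that a bound on $|g|$ is enough for this rate when $k=2$, but not when $k\ge3$.
For $P=d^{-1}\sum_j\partial_j^k$ the minimax error becomes
$(d^k/N)^{(\beta-1)/(\beta+k)}$. For large $N$ this remains so under any H\"older
regularity of $g$ below $\beta+k$. Up to a logarithmic factor, no operator of
order $k$ is harder. If nothing is assumed about $g$, the minimax error tends to
zero if and only if $P$ is a product of directional derivatives.
\end{abstract}

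\section{Introduction}
\label{sec:intro}

In gradient-free optimization the function being minimized is usually the
function being queried, so that one smoothness assumption serves both. Akhavan,
Louati and Tsybakov \cite{ALT} separated the two roles. Their learner queries $g$
and minimizes a strongly convex derivative $f=\partial_j^kg$. For $g$ of H\"older
regularity $\beta+k$, they prove that the optimal error decreases as
$N^{-(\beta-1)/(\beta+k)}$ in the number $N$ of queries, and that the dimension
enters through a factor of at most $d^2$.

Once there are two functions, one has to decide which of them carries the
smoothness assumption. In \cite{ALT} it is the observed function $g$. In
statistical inverse problems it is customarily the target $f$ \cite{Cav}. This
paper asks whether the choice matters:
\begin{center}
\emph{If the objective $f=Pg$ is known to be smooth, what must be assumed about $g$?}
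\end{center}
The question makes sense for every homogeneous operator $P$ with constant
coefficients, such as a mixed partial derivative or the Laplacian. One might
expect a bound on $|g|$ to be enough, since for elliptic $P$ the missing
derivatives of $g$ are supplied by elliptic regularity. This expectation is
correct for the exponent of $N$. For the dimension it is correct at order two and
fails at every higher order.

The table summarizes the answer. For small $\varepsilon$, the number of queries
that is necessary and sufficient for error $\varepsilon$ is of order
$\varepsilon^{-(\beta+k)/(\beta-1)}$ times the entry shown. The assumptions on
$f$ are the same in all three columns.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Operator $P$ & $\|g\|_{C^{\beta+k}}\le L$ & $|g|\le L$ & no bound on $g$\\ \hline
product of directional derivatives & $d^2$ & $d^2$ & $d^2$\\
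any other operator of order $2$ & $d^2$ & $d^2$ & $\infty$\\
$d^{-1}\sum_{j=1}^d\partial_j^k$, \ $k\ge3$, $d\ge2$ & $d^2$ & $d^k$ & $\infty$
\end{tabular}
\end{center}

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\Theta$ and $\Theta^+$ are the closed
balls of radii $1$ and $2$ about the origin of $\R^d$. Derivatives $D^m\phi(x)$
are measured in the operator norm of multilinear maps, and $\partial_v$ is the
derivative along $v$. The total variation norm of a signed measure $\mu$ is
$\|\mu\|_1$. The H\"older norms $\|\cdot\|_{C^s}$ are recalled in
Section~\ref{sec:prel}.

Fix an integer $k\ge2$ and a real $\beta\ge2$. An \emph{operator} is a
homogeneous differential operator of order $k$ with real constant coefficients.
We normalize every operator so that its nuclear norm equals one:
\begin{equation}\label{eq:nuc}
\|P\|_*:=\min\Bigl\{\sum_j|a_j|:\ P=\sum_ja_j\partial_{v_j}^k,\ \|v_j\|=1\Bigr\}=1 .
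\end{equation}
We say that $P$ \emph{splits} if $P=a\,\partial_{v_1}\cdots\partial_{v_k}$ with
$a\in\R$ and unit vectors $v_j\in\R^d$. For $r\le d$ and nonzero $a_1,\dots,a_r$
with $\sum_j|a_j|=1$, we set
\[
P_a:=\sum_{j=1}^ra_j\partial_j^k,\qquad
K_a:=\Bigl(\sum_{j=1}^r|a_j|^{2/k}\Bigr)^{k/2},\qquad
S_r:=\frac1r\sum_{j=1}^r\partial_j^k .
\]
Thus $K_a\ge1$ is the $\ell_{2/k}$ quasi-norm of the coefficients, and it equals
$r^{k/2-1}$ for $S_r$.

Given $\alpha,L>0$, let $\cG(P)$ be the class of $k$ times continuously
differentiable $g:\R^d\to\R$ such that $f:=Pg$ satisfies
\begin{enumerate}
\item[(a)] $\|f\|_{C^\beta(\Theta^+)}\le L$;
\item[(b)] $f$ is $\alpha$-strongly convex on $\Theta$, and its minimizer
$x^\star$ over $\Theta$ is an interior point.
\end{enumerate}
For $0\le s\le\beta+k$, let $\cG_s(P)$ be the subclass on which
\begin{enumerate}
\item[(c)] $\|g\|_{C^s(\Theta^+)}\le L$.
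\end{enumerate}
The case $s=\beta+k$ is the counterpart of the assumption of \cite{ALT}, while
$s=0$ only says that $g$ is bounded. All rates are expressed through
\[
\psi_N(K):=\min\Bigl\{1,\frac{d^2K^2}{N}\Bigr\}^{(\beta-1)/(\beta+k)} .
\]
Unless stated otherwise, the constants $C,c>0$ and those implicit in $\asymp$
depend only on $k,\beta,s,\alpha,L$ and the noise level $\sigma$. They never
depend on $d$, $N$ or $P$.

\paragraph{Contributions:}
\begin{itemize}
\item \textbf{Estimators that use no smoothness of $g$.} From stopped random
walks we construct exact identities between local averages of $g$ and of $f$, and
we bound their cost (Lemma~\ref{lem:cost}). For bounded $g$, they give the rate
$\psi_N\bigl((d\log ed)^{k/2-1}\bigr)$ for every operator and the rate
$\psi_N(K_a)$ for $P_a$ (Theorem~\ref{thm:upper}).

\item \textbf{A matching lower bound from order three on.} We show that
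$P_aG=F$ has approximate solutions that are smaller than $F$ by the factor $K_a$
(Lemma~\ref{lem:small}). It follows that $\psi_N(K_a)$ is the minimax rate
whenever $K_a$ is at least a fixed positive power of $r$
(Theorem~\ref{thm:lower}). For $S_r$ the dimension factor is exactly
$d^2r^{k-2}$, so every power between $d^2$ and $d^k$ occurs
(Corollary~\ref{cor:main}).

\item \textbf{An algebraic criterion for dropping all assumptions on $g$.} The
minimax rate on $\cG(P)$ is $\psi_N(1)$ if $P$ splits. For every other operator
the minimax error stays above a constant, whatever the budget.
\end{itemize}

Section~\ref{sec:problem} describes the model and Section~\ref{sec:related}
reviews earlier work. The estimator is defined in Section~\ref{sec:prel}. The
results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}.

\section{Problem setting}
\label{sec:problem}

The learner knows $P$ and the parameters of the class, and wants to minimize
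$f=Pg$ over $\Theta$.

\medskip\noindent\textit{Sequential oracle.}
For $t=1,\dots,N$, a query at $z_t\in\Theta^+$ returns
\[
y_t=g(z_t)+\xi_t ,
\]
where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables and
$\sigma>0$.

\begin{definition}[Sequential algorithm]
A sequential algorithm draws a random seed independently of the noise. It chooses
each $z_t$ as a measurable function of the seed and of $y_1,\dots,y_{t-1}$. Its
output $\hat x\in\Theta$ is a measurable function of the seed and of
$y_1,\dots,y_N$.
\end{definition}

\noindent\textit{Performance criterion.}
We study the minimax error
\[
\cR_{N,s}(P):=\inf\ \sup_{g\in\cG_s(P)}\E\bigl[f(\hat x)-f(x^\star)\bigr],
\]
where the infimum is over sequential algorithms. The same quantity for the class
$\cG(P)$ is denoted by $\cR_N(P)$. Clearly
$\cR_{N,s}(P)\le\cR_{N,0}(P)\le\cR_N(P)$. Only queries are counted, and
computation is free.

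\medskip\noindent\textit{Why the smoothness of $f$ is hard to use.}
If $g$ is smooth, each term $\partial_{v_j}^kg$ in \eqref{eq:nuc} can be
estimated separately. Condition (a) says nothing about these terms, which may be
rough as long as their rough parts cancel in the sum. An estimator has to
reproduce this cancellation.

\section{Related work}
\label{sec:related}

For direct observations, $f=g$, the rate $N^{-(\beta-1)/\beta}$ is due to Polyak
and Tsybakov \cite{PT}. Its dependence on $d$ was studied in
\cite{Sha,BP,APT,ACPT}, and \cite{ACPT} obtained the upper bound
$(d^2/N)^{(\beta-1)/\beta}$. Zhang et al.\ \cite{Zha} and Loginov et al.\
\cite{Log} recently proved that this bound is sharp. Our Lemma~\ref{lem:reduction}
uses the device of \cite{Zha}, in which a hypercube of perturbations is placed
under one radial cutoff and the information is summed over all coordinates before
it is bounded. Our estimator uses the spherical smoothing of \cite{NY,FKM} and
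kernel weights as in \cite{PT,BP}.

The closest work is \cite{ALT}. For $P=\partial_j^k$ and smooth $g$, it proves an
upper bound of order $d^{(2\beta+k-1)/(\beta+k)}N^{-(\beta-1)/(\beta+k)}$ and a
lower bound with no dimension factor. Paquier et al.\ \cite{Paq} minimize a
partial derivative without convexity. In both papers the H\"older condition is
imposed on the observed function. We need the sharp rate for smooth $g$ and
general $P$ as a benchmark. It is obtained by adapting the arguments for direct
observations, and we include the short proof.

Regularity conditions on the image of the observed function under an operator are
standard in inverse problems \cite{Cav}. They are also used for denoising
solutions of elliptic equations \cite{YO}. That literature recovers a whole
function from a fixed design, and its constants depend on the dimension.

On the analytic side, the correspondence between mean value formulas and constant
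coefficient equations is classical, see Zalcman \cite{Zal}. What we need is the
size of such formulas in high dimension. A threshold at order two is also known
in approximation on Hilbert space. Bounded uniformly continuous functions can be
uniformly approximated by functions with Lipschitz gradient \cite{LL}, but not
always by functions with uniformly continuous second derivative \cite{NS}. We do
not use these results. We know of no earlier comparison between the two
smoothness assumptions in gradient-free optimization.

\section{Preliminaries}
\label{sec:prel}

\subsection{H\"older class and nuclear norm}

Let $U$ be convex and let $\phi$ be scalar or vector valued. We set
$\|\phi\|_{C^0(U)}:=\sup_U\|\phi\|$. For $s>0$ and $\ell=\lceil s\rceil-1$, we set
\[
\|\phi\|_{C^s(U)}:=\max\Bigl\{\max_{m\le\ell}\sup_U\|D^m\phi\|,\
\sup_{x\ne y\in U}\frac{\|D^\ell\phi(x)-D^\ell\phi(y)\|}{\|x-y\|^{s-\ell}}\Bigr\}.
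\]
For smooth $\phi$, the last supremum is at most
\begin{equation}\label{eq:interp}
\bigl(2\sup\nolimits_U\|D^\ell\phi\|\bigr)^{\ell+1-s}
\bigl(\sup\nolimits_U\|D^{\ell+1}\phi\|\bigr)^{s-\ell}.
\end{equation}

We fix a cutoff $\chi(x)=\chi_0(\|x\|^2)$, where $\chi_0:\R\to[0,1]$ is smooth,
equals $1$ on $(-\infty,1/4]$ and vanishes on $[1,\infty)$. Each derivative of
$\chi$ is bounded independently of $d$. By polarization, a homogeneous polynomial
of degree $n$ that is bounded by $1$ on $\Theta$ has all its derivatives bounded
on $3\Theta$ by a constant depending only on $n$.

The normalization \eqref{eq:nuc} gives
$\|D^mP\phi(x)\|\le\|D^{m+k}\phi(x)\|$. If $p$ is a homogeneous polynomial of
degree $k$, then $\partial_v^kp=k!\,p(v)$. By duality there is therefore such a
polynomial with
\begin{equation}\label{eq:dual}
\sup\nolimits_\Theta|p|\le1,\qquad Pp=k! .
\end{equation}
For $P_a$ one can take $p=\sum_j\operatorname{sgn}(a_j)x_j^k$, which confirms
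that $\|P_a\|_*=1$.

\subsection{Mean value formulas and gradient estimator}

Let $\phi$ be a probability measure on $\Theta$ such that the distribution
$\mu:=(-1)^kP\phi$ is a finite signed measure. For every $k$ times continuously
differentiable $g$ and every $b>0$, we then have the exact formula
\begin{equation}\label{eq:mean}
\int g(x+by)\,\mu(dy)=b^k\int f(x+by)\,\phi(dy),\qquad f=Pg .
\end{equation}
For smooth $g$ this is the definition of $\mu$, and the general case follows by
mollification. The formula amplifies the noise by the factor $\|\mu\|_1$, so we
define the \emph{cost} of $P$ as
\[
\kappa(P):=\inf\bigl\{\|P\phi\|_1:\ \phi\text{ is a probability measure on }\Theta\bigr\}.
\]
Taking $g=p$ from \eqref{eq:dual} shows that $\kappa(P)\ge k!$.

Let $V$ be uniform on $[1/4,1/2]$, and fix a polynomial $W$ with
\begin{equation}\label{eq:kernel}
\E[W(V)]=1,\qquad \E[W(V)V^m]=0\quad\text{for }1\le m\le\lceil\beta\rceil .
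\end{equation}
It exists because the Gram matrix of the monomials is invertible. Let $\zeta$ be
uniform on the unit sphere and let $Y$ have law $|\mu|/\|\mu\|_1$, with
$V,\zeta,Y$ independent. Given $x\in\Theta$ and $h\in(0,1]$, we query the point
$x+hV(Y+\zeta)\in\Theta^+$, receive the answer $y$, and set
\begin{equation}\label{eq:est}
\tilde g(x):=\frac{d\,\|\mu\|_1W(V)}{(hV)^{k+1}}\;\frac{d\mu}{d|\mu|}(Y)\;y\,\zeta .
\end{equation}
The algorithm is projected stochastic gradient descent, with fresh randomization
at each step:
\begin{equation}\label{eq:sgd}
x_1=0,\qquad
x_{t+1}=\operatorname{Proj}_\Theta\Bigl(x_t-\frac{2}{\alpha(t+1)}\,\tilde g(x_t)\Bigr).
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Upper bound}

The first lemma shows that the bias of \eqref{eq:est} depends on $f$ alone. The
second bounds the price paid in variance.

\begin{lemma}[Bias and second moment]\label{lem:bias}
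For $g\in\cG_0(P)$, $x\in\Theta$ and $h\in(0,1]$,
\[
\|\E\tilde g(x)-\nabla f(x)\|\le Ch^{\beta-1},\qquad
\E\|\tilde g(x)\|^2\le Cd^2\|\mu\|_1^2\,h^{-2(k+1)} .
\]
\end{lemma}

\begin{lemma}[Cost of a mean value formula]\label{lem:cost}
There is a constant $C$, depending only on $k$, such that for all $P$ and all $a$,
\[
\kappa(P)\le C\,(d\log ed)^{k/2-1},\qquad \kappa(P_a)\le CK_a .
\]
In particular, $\kappa(P)\le C$ for every operator of order two.
\end{lemma}

\begin{theorem}[Upper bound]\label{thm:upper}
The following hold for all $d,N\ge1$ and every operator $P$.
\begin{enumerate}
\item[(i)] $\cR_{N,s}(P)\le C\psi_N(\kappa(P))$ for $0\le s\le\beta+k$.
\item[(ii)] $\cR_{N,\beta+k}(P)\le C\psi_N(1)$.
\item[(iii)] If $P$ splits, then $\cR_N(P)\le C\psi_N(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Why two derivatives are free]
A $k$-th order difference at scale $b$ has total variation of order $b^{-k}$. It
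is also the difference of the generators of two centered random walks with steps
of size $b$. Such walks take about $b^{-2}$ steps to leave $\Theta$. Averaging
along their paths produces a telescoping sum, which reduces the cost to
$b^{2-k}$. The proof of Lemma~\ref{lem:cost} applies this with $b$ close to
$d^{-1/2}$.
\end{remark}

\subsection{Lower bound}

To prove that the cost is unavoidable, we need perturbations of $g$ that are very
small but change $f$ by a smooth function of order one. The next lemma provides
them. The operator acts on each component of a vector valued function.

\begin{lemma}[Small approximate solutions]\label{lem:small}
Let $\delta>0$, let $n\ge2$ be an integer, and assume that $K_a\ge r^\delta$. Set
$F(x):=\chi(x)x$. There is a smooth $G:\R^d\to\R^d$, supported in $\Theta$, such
that for $0\le m\le n$,
\[
\|D^mG\|_\infty\le \frac{C\,r^{(m-2)_+/2}}{K_a},\qquad
\|D^m(P_aG-F)\|_\infty\le\frac{C}{K_a}.
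\]
Here $C$ depends only on $k$, $n$ and $\delta$.
\end{lemma}

\begin{theorem}[Lower bound]\label{thm:lower}
There is $L_0$, depending only on $k$, such that the following hold for
$L\ge L_0\alpha$ and all $d,N\ge1$.
\begin{enumerate}
\item[(i)] Let $\delta>0$, $K_a\ge r^\delta$ and $0\le s<\beta+k$. Then, with $c$
depending also on $\delta$,
\[
\cR_{N,s}(P_a)\ge c\min\Bigl\{\psi_N(K_a),\
\bigl(K_a^2\,r^{-(s-2)_+}\bigr)^{(\beta-1)/(\beta+k-s)}\Bigr\}.
\]
\item[(ii)] $\cR_{N,s}(P)\ge c\,\psi_N(1)$ for every $P$ and $0\le s\le\beta+k$.
\item[(iii)] If $P$ does not split, then $\cR_N(P)\ge\alpha/32$.
\end{enumerate}
\end{theorem}

For $S_r$ with $k\ge3$ we have $K_a^2=r^{k-2}$, so part (i) applies with
$\delta=1/2$. Comparing the two terms of the minimum and using
Theorem~\ref{thm:upper}, we obtain the following.

\begin{corollary}\label{cor:main}
Let $k\ge3$, $1\le r\le d$ and $L\ge L_0\alpha$. For all $N\ge1$,
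\begin{align}
\cR_{N,\beta+k}(S_r)&\asymp\min\Bigl\{1,\frac{d^2}{N}\Bigr\}^{(\beta-1)/(\beta+k)},\notag\\
\cR_{N,s}(S_r)&\asymp\min\Bigl\{1,\frac{d^2r^{k-2}}{N}\Bigr\}^{(\beta-1)/(\beta+k)}
\qquad\text{for }0\le s\le k. \label{eq:cor}
\end{align}
Relation \eqref{eq:cor} also holds for $k<s<\beta+k$, provided that
$N\ge d^2\,r^{\,k-2+(s-k)(\beta+k)/(\beta+k-s)}$.
\end{corollary}

\begin{remark}[The regularity $\beta+k$ cannot be lowered]
Take $r=d$. In the range $d^2\ll N\ll d^k$, the minimax error tends to zero for
$s=\beta+k$ and stays of order one for $s\le k$. As $N\to\infty$, the dimension
factor jumps from $d^2$ to $d^k$ as soon as $s<\beta+k$. This happens even for
even $k$, when $S_d$ is elliptic. The operator $\partial_j^k$ of \cite{ALT} lies
at the other extreme. It splits, so no assumption on $g$ is needed.
\end{remark}

\begin{remark}[Matching rates]
Let $L\ge L_0\alpha$. For $k=2$ the theorems give $\cR_{N,s}(P)\asymp\psi_N(1)$
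for all $P$ and $s$. For $k\ge3$ and bounded $g$, the dimension factor of the
hardest operator lies between $d^k$ and $d^k(\log ed)^{k-2}$. For $s\le2$ we have
$\cR_{N,s}(P_a)\asymp\psi_N(K_a)$ whenever $K_a\ge r^\delta$, with constants
depending on $\delta$. So giving up the smoothness of $g$ replaces the $\ell_1$
norm of the coefficients by their $\ell_{2/k}$ quasi-norm. For arbitrary $a$ and
$s\le2$, parts (i) and (ii) together give the lower bound
$c\,\psi_N(r^{-\delta}K_a)$ for every $\delta>0$.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Condition on $V$ and put $b=hV$. Let $U$ be uniform on $\Theta$ and let
$Y'\sim\phi$, independently of each other and of $(V,\zeta)$. By \eqref{eq:mean}
and the divergence theorem,
\[
\E[\tilde g(x)\mid V]
=W(V)\,\frac db\,\E\bigl[f(x+b\zeta+bY')\,\zeta\mid V\bigr]
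=W(V)\,\E\bigl[\nabla f(x+b(U+Y'))\mid V\bigr].
\]
Expand $\nabla f$ at $x$ to order $\lceil\beta\rceil-2$. Since $\|U+Y'\|\le2$,
condition (a) bounds the remainder by $L(2b)^{\beta-1}\le Lh^{\beta-1}$. The term
of order $m$ is $V^m$ times a vector independent of $V$. By \eqref{eq:kernel},
only $\nabla f(x)$ survives the integration over $V$. This proves the first
bound. The second follows from \eqref{eq:est}, since $V\ge1/4$, $W(V)$ is
bounded, and $\E y^2\le L^2+\sigma^2$.
\end{proof}

The proof of Lemma~\ref{lem:cost} rests on the following consequence of Dynkin's
formula. It bounds a total variation by a second moment.

\begin{lemma}[Averaging along stopped walks]\label{lem:walk}
Let $\fm$ be a finite signed measure on $\R^d$ with
$M_2:=\int\|y\|^2\,|\fm|(dy)<\infty$, $\fm(\R^d)=0$ and $\int y\,\fm(dy)=0$.
There is a probability measure $\nu$ on $\Theta^+$ with
$\|\fm*\nu\|_1\le10M_2$.
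\end{lemma}

\begin{proof}
If $M_2=0$ then $\fm=0$, so assume $M_2>0$. Let $\lambda$ be a positive measure
with finite mass $\Lambda$, zero mean and second moment $M\in(0,\infty)$. Let
$(X_n)$ be the random walk from $0$ with step law $\lambda/\Lambda$, and let
$\tau=\min\{n:\|X_n\|>1\}$. The steps are not almost surely zero, so $\tau$ has
geometric tails. Wald's identity gives
$1\le\E\|X_\tau\|^2=(M/\Lambda)\,\E\tau$. The probability measure
$\nu_\lambda:=(\E\tau)^{-1}\,\E\sum_{n<\tau}\delta_{X_n}$ is supported in
$\Theta$. Since the event $\{n<\tau\}$ is independent of the next step,
\[
(\lambda-\Lambda\delta_0)*\nu_\lambda
=\frac{\Lambda}{\E\tau}\,\E\sum_{n<\tau}(\delta_{X_{n+1}}-\delta_{X_n})
=\frac{\Lambda}{\E\tau}\,\E(\delta_{X_\tau}-\delta_0).
\]
This measure has norm at most $2\Lambda/\E\tau\le2M$.

Now let $\lambda_1$ be the sum of $|\fm|$ and its reflection through the origin,
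and let $\lambda_2=\lambda_1+\fm$. Both are positive and centered, and they have
the same mass $\Lambda$. The second moment of $\lambda_1$ is $2M_2$, and that of
$\lambda_2$ lies in $[M_2,3M_2]$. As
$\fm=(\lambda_2-\Lambda\delta_0)-(\lambda_1-\Lambda\delta_0)$, the measure
$\nu=\nu_{\lambda_1}*\nu_{\lambda_2}$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Constants in this proof depend only on $k$.

\medskip\noindent\textit{A common construction.}
Write $P=\sum_ja_j\partial_{v_j}^k$ with $\sum_j|a_j|=1$ and $\|v_j\|=1$. Fix a
real even Schwartz function $\rho$ whose Fourier transform $\hat\rho$ equals $1$
on $[-1,1]$. Given scales $b_j>0$, let $\rho_j$ be the image of $\rho(t)\,dt$
under $t\mapsto tb_jv_j$. Then $\partial_{v_j}^k\rho_j$ is the image of
$b_j^{-k}\rho^{(k)}(t)\,dt$. It has zero mass and zero mean because $k\ge2$.
Apply Lemma~\ref{lem:walk} to $\fm=\sum_ja_j\partial_{v_j}^k\rho_j$, and let
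$\nu$ be the resulting measure. For a probability measure $\gamma$, the measure
$\phi_0:=\gamma*\nu$ satisfies
$P\phi_0=\fm*\nu*\gamma+(P\gamma-\fm*\gamma)*\nu$. Hence
\begin{equation}\label{eq:phi0}
\|P\phi_0\|_1\le C\sum_j|a_j|b_j^{2-k}
+\sum_j|a_j|\,\bigl\|\partial_{v_j}^k(\gamma-\rho_j*\gamma)\bigr\|_1 .
\end{equation}

In both cases below, $\int\|x\|^2d\gamma\le C$. Hence there is a constant $R\ge8$
such that $\chi_R:=\chi(\cdot/R)$ has $\int\chi_R\,d\phi_0\ge1/2$. Normalizing
$\chi_R\phi_0$ and contracting it by the factor $R$ gives a probability measure
on $\Theta$. By Leibniz's rule,
\begin{equation}\label{eq:trunc}
\kappa(P)\le C\|P\phi_0\|_1+C\sum_j|a_j|\sum_{m=1}^kI_{j,m},\qquad
I_{j,m}:=\int|\partial_{v_j}^m\chi_R|\;d\bigl(|\partial_{v_j}^{k-m}\gamma|*\nu\bigr).
\end{equation}

\medskip\noindent\textit{General operators.}
Take $\gamma=\mathcal N(0,I_d/d)$ and $b_j=1/(A\sqrt d)$, where
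$A=2\sqrt{\log ed}$. The first sum in \eqref{eq:phi0} equals $(A\sqrt d)^{k-2}$.
By rotation invariance and scaling,
\[
\bigl\|\partial_{v_j}^k(\gamma-\rho_j*\gamma)\bigr\|_1=d^{k/2}\|e_A\|_{L^1(\R)},
\qquad
\hat e_A(\omega)=(\ii\omega)^ke^{-\omega^2/2}\bigl(1-\hat\rho(\omega/A)\bigr).
\]
The function $\hat e_A$ vanishes on $[-A,A]$. Therefore
$\|e_A\|_{L^1}\le C(\|\hat e_A\|_{L^2}+\|\hat e_A'\|_{L^2})\le Ce^{-A^2/4}\le C/d$,
and the second sum in \eqref{eq:phi0} is at most $Cd^{k/2-1}$.

The derivatives of $\chi_R$ vanish for $\|x\|\le4$, and $\nu$ is supported in
$\Theta^+$. Also $\gamma(\|x\|>2)\le e^{-d/2}$, and the density of
$\partial_{v_j}^l\gamma$ with respect to $\gamma$ has $L^2(\gamma)$ norm
$\sqrt{l!}\,d^{l/2}$. The Cauchy--Schwarz inequality gives
$I_{j,m}\le Cd^{k/2}e^{-d/4}\le C$. This proves the first bound.

\medskip\noindent\textit{Diagonal operators.}
Now $v_j$ is the $j$-th basis vector. Take $b_j=(|a_j|/K_a)^{1/k}$, so that
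$\sum_jb_j^2=1$ and $|a_j|=K_ab_j^k$. The first sum in \eqref{eq:phi0} equals
$K_a$. Let $\varphi$ be a Schwartz probability density with $\hat\varphi$
supported in $[-1,1]$. For example, normalize the square of a real Schwartz
function with spectrum in $[-1/2,1/2]$. Let $\gamma$ be the law of
$(b_1Z_1,\dots,b_rZ_r,0,\dots,0)$, where the $Z_j$ are independent with density
$\varphi$. Then $\rho_j*\gamma=\gamma$, so the second sum in \eqref{eq:phi0}
vanishes.

For $l\le k$, the measure $|\partial_j^l\gamma|$ has mass at most $Cb_j^{-l}$,
and the integral of $|x_j|$ against it is at most $Cb_j^{1-l}$. Hence
$|a_j|I_{j,m}\le CK_ab_j^2$ for $m\ge2$. For $m=1$ we use
$|\partial_j\chi_R(x)|\le C|x_j|$ and obtain
\[
\sum_j|a_j|I_{j,1}\le CK_a\sum_j\Bigl(b_j^2+b_j\int|x_j|\,d\nu\Bigr)
\le CK_a\Bigl(1+\int\|x\|\,d\nu\Bigr)\le CK_a .
\]
Substituting in \eqref{eq:trunc} proves the second bound.
\end{proof}

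\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textit{Analysis of the recursion.}
Let $K\ge1$. Suppose that for each $h\in(0,1]$ we have a gradient estimator that
uses at most $2^k$ queries, has bias at most $B_1=Ch^{\beta-1}$, and has second
moment at most $B_2=Cd^2K^2h^{-2(k+1)}$. We claim that the error $C\psi_N(K)$ is
attainable. If $N\le2^kd^2K^2$, this follows from $|f|\le L$. Otherwise, run
$T=\lfloor N/2^k\rfloor$ steps of \eqref{eq:sgd} and set
$\Delta_t=\E\|x_t-x^\star\|^2$.

The projection is non-expansive, and (b) gives
$\langle\nabla f(x),x-x^\star\rangle\ge\alpha\|x-x^\star\|^2$. Together with
$2B_1\|x-x^\star\|\le\alpha\|x-x^\star\|^2+B_1^2/\alpha$, this yields
\[
\Delta_{t+1}\le\frac{t-1}{t+1}\,\Delta_t+\frac{2B_1^2}{\alpha^2(t+1)}
+\frac{4B_2}{\alpha^2(t+1)^2}.
\]
Multiplying by $t(t+1)$ and summing over $t\le T$ gives
$\Delta_{T+1}\le\alpha^{-2}\bigl(B_1^2+4B_2/(T+1)\bigr)$. By (a), $\nabla f$ is
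$L$-Lipschitz, so the error of $x_{T+1}$ is at most $L\Delta_{T+1}/2$. The choice
$h=(d^2K^2/N)^{1/(2(\beta+k))}$ proves the claim.

\medskip\noindent\textit{Part (i).}
Choose $\phi$ with $\|P\phi\|_1\le2\kappa(P)$ and apply Lemma~\ref{lem:bias}.

\medskip\noindent\textit{Part (ii).}
For unit vectors $w_1,\dots,w_k$, let $\phi$ be the law of
$k^{-1}\sum_iU_iw_i$, where the $U_i$ are independent and uniform on $[0,1]$. For
the operator $\partial_{w_1}\cdots\partial_{w_k}$, formula \eqref{eq:mean} holds
with the finite difference
\begin{equation}\label{eq:fd}
k^k\,(\delta_{w_1/k}-\delta_0)*\cdots*(\delta_{w_k/k}-\delta_0)
\end{equation}
in place of $\mu$. Write $P=\sum_ja_j\partial_{v_j}^k$ with $\sum_j|a_j|=1$, and
let $\mu_j$ be the measure \eqref{eq:fd} with all $w_i=v_j$. Use \eqref{eq:est}
with $\mu=\sum_ja_j\mu_j$, for which $\|\mu\|_1\le(2k)^k$. The mean of the
estimator is linear in $\mu$, and (c) gives
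$\|\partial_{v_j}^kg\|_{C^\beta(\Theta^+)}\le L$. So the proof of
Lemma~\ref{lem:bias} applies term by term, and the claim holds with $K=1$.

\medskip\noindent\textit{Part (iii).}
Let $P=a\,\partial_{w_1}\cdots\partial_{w_k}$. By \eqref{eq:nuc}, the symbol of
$P$ is bounded by $1$ on $\Theta$. The $w_i$ span at most $k$ dimensions, so by
compactness $\max_{x\in\Theta}\prod_i|\langle w_i,x\rangle|\ge c$. Hence
$|a|\le C$. Let $\mu$ be $a$ times \eqref{eq:fd}. For each of its at most $2^k$
atoms $z$, query $x+hV(z+\zeta)$ and call the answer $y_z$. Use the estimator
\[
\frac{d\,W(V)}{(hV)^{k+1}}\Bigl(\sum_z\mu(\{z\})\,y_z\Bigr)\zeta .
\]
It has the same mean as \eqref{eq:est}, and the bias bound of
Lemma~\ref{lem:bias} used only (a). By \eqref{eq:mean}, the noiseless part of the
sum is at most $L$ in absolute value, however large $g$ is. So the claim holds
with $K=1$.
\end{proof}

\subsection{Proofs for the lower bound}

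The idea behind Lemma~\ref{lem:small} is easiest to see for $S_r$. Let $\omega$
be a small multiple of $\sqrt r$. The empirical characteristic function
$r^{-1}\sum_je^{\ii\omega x_j}$ is close to $1$ on $\Theta$. It is an
eigenfunction of $S_r$, with eigenvalue $(\ii\omega)^k/r$ of size $r^{k/2-1}$.
Each coordinate has little influence on it, so $S_r$ acts on functions of it
almost as a first order operator. Its logarithm, divided by the eigenvalue, is
then a small approximate solution of $S_rG=1$. The error is small but oscillates
rapidly, and it has to be corrected until its derivatives are small too. We do
this by an iteration on shrinking complex domains, as in proofs of the
Cauchy--Kovalevskaya theorem.

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $K=K_a$ and $P=P_a$. Fix
\[
M:=\bigl\lceil k\bigl(1+n/(2\delta)\bigr)\bigr\rceil,\qquad
\varepsilon:=\tfrac12\,32^{-M}.
\]
Below, $\rho$ denotes a radius in $[2\varepsilon,1]$, and constants depend only
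on $k,n,\delta$.

\medskip\noindent\textit{Choice of the frequencies.}
The indices with $|a_j|^{2/k}<K^{2/k}/(2r)$ contribute at most half of
$\sum_j|a_j|^{2/k}=K^{2/k}$. Among the remaining indices, those of one sign
contribute at least $K^{2/k}/4$. Call this set $I$. Replacing $(P,G)$ by
$(-P,-G)$ if necessary, we assume that $a_j>0$ on $I$. Set
\[
\lambda:=\Bigl(\sum_{j\in I}a_j^{2/k}\Bigr)^{k/2},\qquad
\pi_j:=(a_j/\lambda)^{2/k},\qquad
\omega_j:=\varepsilon\pi_j^{-1/2}\qquad(j\in I).
\]
Then
\begin{equation}\label{eq:pi}
2^{-k}K\le\lambda\le K,\qquad \sum_{j\in I}\pi_j=1,\qquad
\frac1{2r}\le\pi_j\le4K^{-2/k},\qquad a_j\omega_j^k=\varepsilon^k\lambda .
\end{equation}
Define $u(x)\in\mathbb C^I$ by $u_j(x):=\pi_j(e^{\ii\omega_jx_j}-1)$, and write
$|u|_1=\sum_j|u_j|$. By the Cauchy--Schwarz inequality and \eqref{eq:pi}, for
$m\ge1$ and unit vectors $v_1,\dots,v_m$,
\begin{equation}\label{eq:u}
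|u(x)|_1\le\varepsilon\|x\|,\qquad
\bigl|D^mu(x)[v_1,\dots,v_m]\bigr|_1
\le\sum_{j\in I}\pi_j^{1-m/2}|v_{1j}\cdots v_{mj}|\le(2r)^{(m-2)_+/2}.
\end{equation}

\medskip\noindent\textit{Lifting the equation.}
For a $\mathbb C^d$-valued function $\Phi(x,u)$ that is smooth in $x$ and
holomorphic in $u$, and for $t>0$, set
\[
\|\Phi\|_{m,t}:=\max_{l\le m}\ \sup_{x\in\R^d,\ |u|_1<t}\|D_x^l\Phi(x,u)\| .
\]
Let $\cM$ be the space of such functions that vanish for $x\notin\Theta$ and are
polynomials in $u$ of degree at most one in each $u_j$. For $\Phi\in\cM$ put
$\Phi^\circ(x):=\Phi(x,u(x))$.

For $x\in\Theta$ we have $|u(x)|_1\le\varepsilon$. At such a point, Cauchy's
inequality bounds an $l$-th derivative in $u$, along directions of unit $\ell_1$
norm, by $(l/\varepsilon)^l$ times the supremum over $|u|_1<2\varepsilon$. We
combine this with the chain rule and \eqref{eq:u}. Since
$\sum_i(m_i-2)_+\le(m-2)_+$ whenever $\sum_im_i\le m$, we get
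\begin{equation}\label{eq:chain}
\|D^m\Phi^\circ\|_\infty\le Cr^{(m-2)_+/2}\,\|\Phi\|_{n,2\varepsilon},
\qquad 0\le m\le n .
\end{equation}

For $m\ge1$ we have $\partial_j^mu_j=(\ii\omega_j)^m(u_j+\pi_j)$. As $\Phi$ is
affine in $u_j$, Leibniz's rule and the last identity of \eqref{eq:pi} give
\begin{equation}\label{eq:lift}
P\Phi^\circ=(\ii\varepsilon)^k\lambda\,(\cD\Phi+\cE\Phi)^\circ,
\end{equation}
where
\begin{align*}
\cD&:=\sum_{j\in I}(u_j+\pi_j)\,\partial_{u_j},\\
\cE&:=\frac{1}{(\ii\varepsilon)^k\lambda}\sum_{j=1}^ra_j\partial_{x_j}^k
+\sum_{m=1}^{k-1}\binom km\sum_{j\in I}(\ii\omega_j)^{m-k}(u_j+\pi_j)\,
\partial_{u_j}\partial_{x_j}^{k-m}.
\end{align*}
Both operators preserve $\cM$. By \eqref{eq:pi}, the numbers $\lambda^{-1}$ and
$\omega_j^{m-k}$, $m<k$, are at most $CK^{-1/k}$. Also
$\sum_j|u_j+\pi_j|\le2$ for $|u|_1\le1$. Cauchy's inequality therefore gives
\begin{equation}\label{eq:E}
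\|\cE\Phi\|_{m,\rho/32}\le CK^{-1/k}\,\|\Phi\|_{m+k,\rho/16}.
\end{equation}

\medskip\noindent\textit{Inverting $\cD$.}
Let $\Phi\in\cM$. For $|u|_1<\rho/8$, put $\Lambda(u):=\log(1+\sum_ju_j)$ and
\[
\Psi(x,u):=\int_0^{\Lambda(u)}\Phi\bigl(x,\,e^{-t}(u+\pi)-\pi\bigr)\,dt ,
\]
where $\pi=(\pi_j)_{j\in I}$ and the integral is along a segment of the complex
plane. The flow of $\cD$ multiplies $u+\pi$ by $e^\tau$. Since $\sum_j\pi_j=1$,
it adds $\tau$ to $\Lambda$. After a change of variable, its only effect on
$\Psi$ is to move the lower limit of integration to $-\tau$. Hence
$\cD\Psi=\Phi$.

On the path of integration we have $|t|\le|\Lambda(u)|\le\rho/7$, and so
\[
|e^{-t}(u+\pi)-\pi|_1\le|e^{-t}|\,|u|_1+|e^{-t}-1|\le e^{1/7}(\rho/8+\rho/7)<\rho .
\]
It follows that
\begin{equation}\label{eq:Psi}
\|\Psi\|_{m,\rho/8}\le\|\Phi\|_{m,\rho}.
\end{equation}

\medskip\noindent\textit{Returning to $\cM$.}
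In general $\Psi\notin\cM$. Let $\Pi$ be the map that keeps, in a Taylor series
at $u=0$, only the monomials of degree at most one in each $u_j$. Let
$Z_j=2e^{\ii\vartheta_j}$, where the $\vartheta_j$ are independent angles with
density proportional to $1+\cos\vartheta$. Then $\E Z_j=1$ and $\E Z_j^l=0$ for
$l\ge2$. So for any $\Xi$ holomorphic in $|u|_1<t$, and for $|u|_1<t/2$, we have
$\Pi\Xi(x,u)=\E\,\Xi\bigl(x,(Z_ju_j)_{j\in I}\bigr)$. In particular,
\begin{equation}\label{eq:Pi}
\|\Pi\Xi\|_{m,t/2}\le\|\Xi\|_{m,t}.
\end{equation}
Checking on monomials shows that $\Pi$ commutes with $u_j\partial_{u_j}$ and that
$\partial_{u_j}\Pi=\Pi\partial_{u_j}-\Pi u_j\partial_{u_j}^2$. Since
$\Pi\cD\Psi=\Pi\Phi=\Phi$, we obtain
\[
\cD\Pi\Psi=\Phi-\Pi\sum_{j\in I}\pi_ju_j\partial_{u_j}^2\Psi .
\]
Define two linear maps of $\cM$ into itself by
\[
\cT\Phi:=\Pi\Psi,\qquad
\cK\Phi:=\Pi\sum_{j\in I}\pi_ju_j\partial_{u_j}^2\Psi-\cE\cT\Phi .
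\]
Then $(\cD+\cE)\cT=\mathrm{Id}-\cK$. By \eqref{eq:Psi} and Cauchy's inequality,
$\|\partial_{u_j}^2\Psi\|_{m,\rho/16}\le C\|\Phi\|_{m,\rho}$. By \eqref{eq:pi},
$\sum_j\pi_j|u_j|\le4K^{-2/k}$ for $|u|_1\le1$. Together with
\eqref{eq:E}--\eqref{eq:Pi}, these bounds give
\begin{equation}\label{eq:TK}
\|\cT\Phi\|_{m,\rho/16}\le\|\Phi\|_{m,\rho},\qquad
\|\cK\Phi\|_{m,\rho/32}\le CK^{-1/k}\,\|\Phi\|_{m+k,\rho}.
\end{equation}

\medskip\noindent\textit{Iteration.}
Regard $F$ as an element of $\cM$ that does not depend on $u$. Then
$\|F\|_{n+Mk,1}\le C$, and \eqref{eq:TK} gives by induction
\[
\|\cK^lF\|_{n+(M-l)k,\;32^{-l}}\le CK^{-l/k},\qquad 0\le l\le M .
\]
So $\Gamma:=\sum_{l<M}\cT\cK^lF$ satisfies $\|\Gamma\|_{n,2\varepsilon}\le C$ and
$(\cD+\cE)\Gamma=F-\cK^MF$. Define
\[
G:=\operatorname{Re}\bigl[(\ii\varepsilon)^{-k}\lambda^{-1}\Gamma^\circ\bigr].
\]
This function is smooth and supported in $\Theta$. The bound on $D^mG$ follows
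from \eqref{eq:chain} and $\lambda\ge2^{-k}K$. By \eqref{eq:lift}, we have
$PG-F=-\operatorname{Re}(\cK^MF)^\circ$. Finally, \eqref{eq:chain}, the
assumption $r\le K^{1/\delta}$ and the choice of $M$ give
\[
\|D^m(PG-F)\|_\infty\le Cr^{n/2}K^{-M/k}\le C/K,\qquad 0\le m\le n. \qedhere
\]
\end{proof}

The hypotheses will be perturbations of a fixed function $q$ with $Pq$ strongly
convex. For a general operator, the existence of such a function with bounds free
of $d$ requires an argument.

\begin{lemma}[A base function]\label{lem:base}
For every $P$ there is a homogeneous polynomial $q$ of degree $k+2$ with
$\sup_\Theta|q|\le2^{k+1}\alpha$ and $Pq(x)=\frac12\langle Qx,x\rangle$, where
$Q\succeq2\alpha I_d$.
\end{lemma}

\begin{proof}
Let $B$ be positive definite with trace one, and set
$\mathcal B=\sum_{i,j}B_{ij}\partial_i\partial_j$. The map
$w\mapsto\mathcal B\bigl((1-\|x\|^2)w\bigr)$ acts on polynomials of degree at most
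$k$. It is injective by the maximum principle, hence onto. So there is a
polynomial $\tilde q$ of degree at most $k+2$ that vanishes on the unit sphere
and solves $\mathcal B\tilde q=p$, with $p$ as in \eqref{eq:dual}. Comparison
with $\pm(1-\|x\|^2)/2$ shows that $|\tilde q|\le1/2$ on $\Theta$.

Let $q_B$ be the homogeneous part of $\tilde q$ of degree $k+2$. Then
$\mathcal Bq_B=p$. Chebyshev's bound on the leading coefficient, applied on each
diameter of $\Theta$, gives $\sup_\Theta|q_B|\le2^k$. Moreover,
\[
\tr(B\,\nabla^2Pq_B)=P\mathcal Bq_B=k!\ge1 .
\]
Let $\mathcal Q$ be the compact convex set of homogeneous polynomials of degree
$k+2$ bounded by $2^k$ on $\Theta$. We have shown that
$\max_{w\in\mathcal Q}\tr(B\nabla^2Pw)\ge1$. By continuity, this extends to all
positive semidefinite $B$ of trace one. The minimax theorem gives a single
$w\in\mathcal Q$ with $\nabla^2Pw\succeq I_d$. Take $q=2\alpha w$.
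\end{proof}

By polarization, all derivatives of $q$ and $Pq$ on $3\Theta$ are bounded by
$\alpha$ times a constant depending only on $k$. By \eqref{eq:interp}, we can
therefore fix $L_0=L_0(k)$ such that $L\ge L_0\alpha$ implies
\begin{equation}\label{eq:L0}
\|q\|_{C^s(3\Theta)}\le L/2,\qquad\|Pq\|_{C^\beta(3\Theta)}\le L/2 .
\end{equation}
We assume $L\ge L_0\alpha$ from now on.

\begin{lemma}[Reduction to a hypercube]\label{lem:reduction}
Let $G:\R^d\to\R^d$ be smooth and let $H=PG$. Suppose that, for some $A,K\ge1$
and $h\in(0,1]$,
\begin{gather*}
\|G\|_\infty\le\frac AK,\qquad
\max_{m\le\lceil\beta\rceil}\|D^mH\|_\infty\le A,\qquad \dv H(0)\ge\frac d2,\\
h^{\beta+k-s}\|G\|_{C^s(\R^d)}\le A,\qquad h^{2(\beta+k)}\le\frac{d^2K^2}{N}.
\end{gather*}
Then $\cR_{N,s}(P)\ge ch^{2(\beta-1)}$, where $c$ depends also on $A$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$ be a small constant. The constants $C$ below may depend on $A$
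but not on $\epsilon$.

\medskip\noindent\textit{Construction of the hypotheses.}
For $\theta\in\{\pm d^{-1/2}\}^d$, let
\[
g_\theta(x):=q(x)+\epsilon h^{\beta+k}\langle\theta,G(x/h)\rangle,\qquad
f_\theta(x):=Pg_\theta(x)=\tfrac12\langle Qx,x\rangle
+\epsilon h^\beta\langle\theta,H(x/h)\rangle .
\]
The perturbation of $q$ has $C^s$ norm at most $\epsilon A$. The perturbation of
$Pq$ has $C^\beta$ norm at most $2\epsilon A$, and its Hessian has norm at most
$\epsilon A$. For small $\epsilon$, conditions (a) and (c) follow from
\eqref{eq:L0}, and $f_\theta$ is $\alpha$-strongly convex on $\R^d$. Its
minimizer $x_\theta$ satisfies
$\|x_\theta\|\le\|\nabla f_\theta(0)\|/\alpha\le C\epsilon h^{\beta-1}<1$. Thus
$g_\theta\in\cG_s(P)$.

Fix an algorithm. Set $J=DH(0)$ and $Z=-Q\hat x/(\epsilon h^{\beta-1})$. The
equation $\nabla f_\theta(x_\theta)=0$ reads
$-Qx_\theta=\epsilon h^{\beta-1}DH(x_\theta/h)^\top\theta$. Since
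$\|x_\theta/h\|\le C\epsilon$ and $\|Q\|\le C$, it implies
\begin{equation}\label{eq:Z}
\|Z-J^\top\theta\|\le\frac{C\|\hat x-x_\theta\|}{\epsilon h^{\beta-1}}+C\epsilon .
\end{equation}

\medskip\noindent\textit{Kullback--Leibler divergence between neighbors.}
Let $\mathbb P_\theta$ be the law of the seed and the observations under
$g_\theta$. Let $\theta^j$ be $\theta$ with its $j$-th sign reversed. By the
chain rule,
\begin{equation}\label{eq:KL}
\sum_{j=1}^d\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j})
=\frac{2\epsilon^2h^{2(\beta+k)}}{\sigma^2d}\,\E_\theta\sum_{t=1}^N\|G(z_t/h)\|^2
\le C\epsilon^2d .
\end{equation}
The squared Hellinger distance is at most the Kullback--Leibler divergence
\cite[Lemma~2.4]{Tsy}. By the Cauchy--Schwarz inequality it follows that
\[
|\E_\theta Z_j-\E_{\theta^j}Z_j|^2
\le2\,(\E_\theta Z_j^2+\E_{\theta^j}Z_j^2)\,
\KL(\mathbb P_\theta\,\|\,\mathbb P_{\theta^j}).
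\]
Let $\theta$ be uniform on the hypercube, and let $\E$ include the average over
$\theta$. Using Cauchy--Schwarz again and \eqref{eq:KL},
\[
\E\langle Z,\theta\rangle
=2^{-d-1}\sum_\theta\sum_j\theta_j(\E_\theta Z_j-\E_{\theta^j}Z_j)
\le\frac{(4\E\|Z\|^2)^{1/2}(C\epsilon^2d)^{1/2}}{2\sqrt d}
\le C\epsilon\,(\E\|Z\|^2)^{1/2}.
\]

\medskip\noindent\textit{Conversion to optimization error.}
Put $D_*=(\E\|Z-J^\top\theta\|^2)^{1/2}$. Then
\[
\frac12\le\frac{\tr J}d=\E\langle J^\top\theta,\theta\rangle\le D_*+C\epsilon(D_*+A).
\]
For small $\epsilon$ this forces $D_*\ge1/4$. Decreasing $\epsilon$ further if
necessary, we get from \eqref{eq:Z} that
$\E\|\hat x-x_\theta\|^2\ge c\,\epsilon^2h^{2(\beta-1)}$. Strong convexity
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{Part (ii).}
Take $G(x)=\chi(x)p(x)x$, with $p$ as in \eqref{eq:dual}. Its derivatives of each
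order are bounded independently of $d$ and $P$, and hence so are those of $PG$.
Near the origin, Euler's identity gives $\dv G=(d+k)p$. So
$\dv(PG)(0)=(d+k)\,k!$. Apply Lemma~\ref{lem:reduction} with $K=1$ and
$h=\min\{1,d^2/N\}^{1/(2(\beta+k))}$.

\medskip\noindent\textit{Part (i).}
Take $G$ from Lemma~\ref{lem:small} with $n=\lceil\beta\rceil+k$, and let $C_0$
be the constant in that lemma. If $K_a\le2C_0$, then $\psi_N(K_a)\le C\psi_N(1)$
and part (ii) suffices. Otherwise, since $DF(0)=I_d$, we have
$\|D(P_aG)(0)-I_d\|\le1/2$. Hence $\dv(P_aG)(0)\ge d/2$. The derivatives of
$P_aG$ up to order $n$ are bounded by a constant, and $\|G\|_\infty\le C_0/K_a$.
The function $m\mapsto(m-2)_+$ is affine between consecutive integers, so
\eqref{eq:interp} gives $\|G\|_{C^s(\R^d)}\le Cr^{(s-2)_+/2}/K_a$. Thus
Lemma~\ref{lem:reduction} applies with $K=K_a$ and
\[
h=\min\Bigl\{1,\ (d^2K_a^2/N)^{1/(2(\beta+k))},\
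\bigl(K_a^2r^{-(s-2)_+}\bigr)^{1/(2(\beta+k-s))}\Bigr\}.
\]
For this choice, $h^{2(\beta-1)}$ is the minimum in the statement.

\medskip\noindent\textit{Part (iii): interpolation by solutions of $Pw=0$.}
Since $P$ does not split, its symbol $P(\cdot)$ has an irreducible factor $P_1$
over $\mathbb C$ that is not proportional to a real linear form. Let
$z_1,\dots,z_n\in\R^d$ be distinct. Then $P_1$ does not divide the polynomial
$v\mapsto\prod_{i<j}(z_i-z_j)^\top v$. By the Nullstellensatz, there is
$v\in\mathbb C^d$ with $P(v)=0$ for which the numbers $z_i^\top v$ are distinct.
For any univariate complex polynomial $\varphi$, the function
$w(x)=\operatorname{Re}\varphi(x^\top v)$ solves $Pw=0$. By Lagrange
interpolation, such functions take arbitrary real values at $z_1,\dots,z_n$.

Let $g_\pm(x)=q(x\mp e_1/2)$, where $e_1$ is the first basis vector. By
\eqref{eq:L0}, $g_\pm\in\cG(P)$, and the minimizers of $Pg_\pm$ are $\pm e_1/2$.
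For each $z\in(\Theta^+)^N$, some polynomial solution of $Pw=0$ agrees with
$g_+-g_-$ at $z_1,\dots,z_N$. By compactness, there are finitely many solutions
$w_1,\dots,w_M$ such that
\begin{equation}\label{eq:cover}
\min_{l\le M}\ \sum_{t=1}^N(g_+-g_--w_l)(z_t)^2\le\sigma^2/4
\qquad\text{for all }z\in(\Theta^+)^N .
\end{equation}

\medskip\noindent\textit{Part (iii): reduction to two priors.}
Let $g=g_\pm+\sum_lb_lw_l$ with $b\sim\mathcal N(0,4I_M)$. These are two priors
on $\cG(P)$, and $Pg=Pg_\pm$ does not depend on $b$. Let $\mathbb P_\pm$ be the
resulting laws of the seed and the observations. For a design $z$, put
\[
\Delta_z=\bigl((g_+-g_-)(z_t)\bigr)_t,\qquad X_z=(w_l(z_t))_{t,l},\qquad
\Sigma_z=\sigma^2I_N+4X_zX_z^\top .
\]
Let $\Sigma_z=U_zU_z^\top$ be the Cholesky factorization, with $U_z$ lower
triangular. Given the seed and the past, the posterior law of $b$ is the same as
for a fixed design. So the conditional laws of $y_t$ under $\mathbb P_+$ and
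$\mathbb P_-$ are Gaussian with equal variances, and their means differ by
$(U_z^{-1}\Delta_z)_t$ standard deviations. This number depends only on
$z_1,\dots,z_t$. The chain rule and \eqref{eq:cover} give
\[
\KL(\mathbb P_+\|\,\mathbb P_-)=\frac12\,\E_+\bigl[\Delta_z^\top\Sigma_z^{-1}\Delta_z\bigr]
=\frac12\,\E_+\min_{b\in\R^M}\Bigl\{\frac{\|\Delta_z-X_zb\|^2}{\sigma^2}+\frac{\|b\|^2}4\Bigr\}
\le\frac14 ,
\]
where the last step takes $b$ to be a basis vector. By Pinsker's inequality, the
total variation distance is less than $1/2$. Hence, under one of the two priors,
the test based on the sign of $\langle\hat x,e_1\rangle$ errs with probability at
least $1/4$. On that event $\|\hat x-x^\star\|\ge1/2$, and the optimization error
is at least $\alpha/8$. Therefore $\cR_N(P)\ge\alpha/32$.
\end{proof}

\section{Discussion and conclusion}

As long as $g$ is bounded, the exponent of $N$ in the minimax error depends only
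on the smoothness of the objective and on the order of the operator. The
smoothness of $g$ affects only the dimension factor. It brings no gain for
operators of order two or for products of directional derivatives. For the
average of the $k$-th partial derivatives it saves a factor $d^{k-2}$ in the
number of queries, and at high accuracy this saving requires the full regularity
$\beta+k$.

Three gaps remain. We do not know whether the logarithm in Lemma~\ref{lem:cost}
is necessary. For $k<s<\beta+k$, our bounds for $S_r$ are shown to match only
when $N$ exceeds a power of the dimension, and the rate for smaller budgets is
open. Finally, $\psi_N(\kappa(P))$ is the minimax rate on $\cG_0(P)$ in every
case where we have determined that rate. It would be interesting to know whether
this holds for all operators, and whether $\kappa(P)$ can be read off from the
coefficients of $P$ as in the diagonal case.

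\end{document}
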